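# Decision Trees for Entity Identification: Beating Greedy by Any Constant Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of identifying a random entity of a relational table with the smallest expected number of attribute tests. For $N$ entities and attributes with at most $K$ values, Chakaravarthy, Pandit, Roy, Awasthi and Mohania obtained an approximation ratio of $O(r_K\log N)$, where $r_K$ is an inverse Ramsey number. Later work reduced the ratio to $8(1+\ln N)$ in general, and to about $4\ln N/\ln\ln N$ for the uniform distribution and fixed $K$.

For every $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio
$$1+\ln(Np_{\max})+\epsilon\,\frac{\ln N}{\ln(1+\log_K N)},$$
where $p_{\max}$ is the largest probability of an entity. Under the uniform distribution this yields ratios of $\epsilon\ln N/\ln\ln N$ for fixed $K$ and $\epsilon\ln N$ for arbitrary $K$. The term $\ln(Np_{\max})$ has the best possible coefficient unless P = NP. In quasi-polynomial time, the last term falls to $O(\log N/(\log\log N)^2)$ for every $K$.

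**Keywords:** Decision tree, Approximation algorithm, Lookahead

## 1. INTRODUCTION

A technician facing a failed machine has a list of possible faults, an estimate of how often each occurs, and a collection of tests. Each result narrows the list and guides the choice of the next test. A complete plan is a decision tree, and a good plan finds the fault after few tests on average. Such plans are usually built greedily, by taking the test that best splits the remaining candidates. We show that a bounded amount of recursive lookahead gives a much better guarantee, provided no candidate is far more likely than average.

**Problem Statement.** We are given a table with $N$ distinct rows (*entities*) and $m$ columns (*attributes*), and a probability $p(x)>0$ for each entity $x$. The $\mathcal{DT}$ problem asks for a decision tree that determines the entity by testing attributes and has the least expected depth. This least value is denoted $\mathrm{OPT}$. The *branching factor* $K$ is the largest number of values taken by an attribute.

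Following [3], we write $\mathcal{UDT}$ for the case of uniform $p$, and $K$-$\mathcal{DT}$ and $K$-$\mathcal{UDT}$ when the branching factor is at most $K$. The *skew* of an instance is
$$\sigma=Np_{\max},$$
the ratio of the largest probability to the average one. Thus $1\le\sigma\le N$, and $\sigma=1$ for $\mathcal{UDT}$.

**Previous results.** The problem is NP-hard [12]. Kosaraju et al. [13] gave an $O(\log N)$-approximation for binary tables, and Adler and Heeringa [1] obtained $1+\ln N$ for 2-$\mathcal{UDT}$. Chakaravarthy et al. [3] treated multi-valued attributes. Their ratios are $r_K(1+\ln N)$ for $\mathcal{UDT}$ and $2r_K(1+3\ln N)$ for $\mathcal{DT}$, where $r_K=O(\log K)$. They also proved hardness factors of $\Omega(\log N)$ for 2-$\mathcal{DT}$, $4-\epsilon$ for $\mathcal{UDT}$, and $2-\epsilon$ for 2-$\mathcal{UDT}$.

The factor $r_K$ was removed in [4, 9, 10]. Zhuo and Nagarajan [16] proved a ratio of $8(1+\ln N)$, even with test costs. The results of Esfandiari et al. [7] give about $2\ln(1/p_{\min})$; see [16]. A simple logarithmic approximation also appears in [15].

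The closest work is that of Li, Liang and Mussmann [14]. They bounded the ratio of the greedy algorithm by
$$\ln\frac{p_{\max}}{p_{\min}}+\frac{12\ln(1/p_{\min})}{\ln \mathrm{OPT}} .$$
For large uniform instances they lowered the constant 12 to $4+\epsilon$, which gives $(4+\epsilon)\ln N/\ln\ln N$ for fixed $K$. A better analysis cannot make this constant arbitrarily small, since greedy has ratio $\Omega(\log N/\log\log N)$ on 2-$\mathcal{UDT}$ [13, 14]. They also gave a $(9.01/\alpha)$-approximation for $\mathcal{UDT}$ in time $2^{\tilde O(N^\alpha)}$.

**Our results.** Our main result (Theorem 3.1) is a polynomial-time algorithm for $\mathcal{DT}$ with ratio $1+\ln\sigma+\epsilon\ln N/\ln(1+\log_KN)$, for any fixed $\epsilon>0$. It improves the bound of [14] in two ways. First, the constant in the last term is arbitrarily small. Second, $p_{\min}$ plays no role: $\sigma\le p_{\max}/p_{\min}$ always holds, and the gap can be arbitrarily large.

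We also show that the term $\ln\sigma$ is necessary (Theorem 4.1). As a result, the approximation threshold for instances of skew at most $N^\gamma$ is exactly $\gamma\ln N$, for every $\gamma\in(0,1]$. The table lists polynomial-time ratios for large $N$, omitting lower-order terms.

| Problem | Previous ratio | Our ratio | Hardness |
|---|---|---|---|
| $K$-$\mathcal{UDT}$, $K$ fixed | $(4+\epsilon)\frac{\ln N}{\ln\ln N}$ [14] | $\epsilon\frac{\ln N}{\ln\ln N}$ | $2-\epsilon$ [3] |
| $\mathcal{UDT}$ | $2\ln N$ [7] | $\epsilon\ln N$ | $4-\epsilon$ [3] |
| $\mathcal{DT}$, $\sigma\le N^\gamma$ | $8\ln N$ [16] | $(\gamma+\epsilon)\ln N$ | $(\gamma-\epsilon)\ln N$ |

More time gives better orders of growth (Section 5). For $\mathcal{UDT}$ with any branching factor, we obtain $O(\log N/(\log\log N)^2)$ in quasi-polynomial time. In time $2^{\tilde O(N^\alpha)}$, we obtain $O(1/(\alpha\log(1/\alpha)))$ in place of $O(1/\alpha)$. All these improvements are asymptotic, and we have not optimized the constants.

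**Lookahead and Discounting.** Suppose the distribution is uniform and the optimal tree has depth about $\tau$. Fix a large constant $r$, and call a test *balanced* if it splits off a fraction of about $r/\tau$ of the candidates, or more. By an entropy argument, all balanced tests together cost $O(\tau\log N/(r\log(\tau/r)))$. This is the factor $r$ that we want to gain. The difficulty is that a balanced test need not exist.

Our main observation is that its absence is useful. We value a set of candidates by how quickly some subtree of the optimal tree identifies them, with a geometric discount for each test. If no test is balanced and no entity is heavy, some minority answer multiplies the value per unit of probability by a constant greater than one. This quantity starts at $2^{-O(r)}$ and never exceeds 1. Hence a search through only $O(r)$ nested minority answers finds a way to identify many entities completely, however deep the optimal tree is. The unbalanced tests are charged to those entities, and cost $2^{O(r)}\tau$ in total.

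**Related Work.** Several other ingredients have known sources. Li et al. [14] charge balanced tests to entropy, treat a heavy entity through set cover, and search the top levels exhaustively. Following the majority answers through an optimal tree is a standard device; see [14, 16]. Phases with doubling budgets come from minimum latency problems [2]. Our recursion is in the spirit of recursive greedy algorithms [5]. Nested lookahead is also used in practice for classification trees; see [11].

## 2. PRELIMINARIES

Let $\mathcal E$ be the set of entities, and let $x.a$ be the value of entity $x$ on attribute $a$. We assume $N\ge2$, so $2\le K\le N$. Probabilities are rational. The *weight* of $S\subseteq\mathcal E$ is $p(S)=\sum_{x\in S}p(x)$. Weights are never renormalized.

The *classes* of an attribute $a$ on $S$ are the nonempty sets of the form $\{x\in S: x.a=i\}$. We say that $a$ *splits* $S$ if it has at least two classes on $S$.

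A *partial tree* for $S$ is a rooted tree in which each node $v$ holds a set $E(v)$, and the root holds $S$. Each internal node $v$ tests an attribute that splits $E(v)$, and its children hold the classes. We identify a leaf with its set. A leaf is *open* if it has at least two entities. An entity that forms a leaf by itself is *identified*.

We write $\mathrm{id}(T)$ for the weight of the identified entities of $T$, and $\mathrm{open}(T)$ for the weight of its open leaves. The *cost* of an internal node $v$ is $p(E(v))$, and $\mathrm{cost}(T)$ is the sum of these costs. A decision tree is a partial tree for $\mathcal E$ with no open leaf. Its cost equals its expected depth.

Fix an optimal decision tree $\mathcal T^*$. Let $d(z)$ be the depth of a node $z$ of $\mathcal T^*$, and let $d(x)$ be the depth of the leaf $\{x\}$. Then $1\le d(x)<N$ and $\mathrm{OPT}=\sum_xp(x)d(x)\ge1$.

Let $H=\sum_xp(x)\ln(1/p(x))$ be the entropy of $p$. For an internal node $v$ with $E(v)=S$, define its *gain* as
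$$g(v)=\sum_Cp(C)\ln\frac{p(S)}{p(C)},$$
where $C$ ranges over the sets held by the children of $v$. The following standard facts are proved in the Appendix.

**Proposition 2.1.**

1. *The total gain of a partial tree for $S$ is at most $p(S)\ln N$. The total gain of a decision tree is $H$.*
2. *$H\le\ln N$ and $H\le\mathrm{OPT}\cdot\ln K$.*
3. *Let $0<h\le1/2$. If every child of $v$ has weight at most $(1-h)p(E(v))$, then $g(v)\ge p(E(v))\,h\ln(1/h)$.*

## 3. APPROXIMATION ALGORITHM AND ANALYSIS

This section proves the main result.

**Theorem 3.1.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for $\mathcal{DT}$ with approximation ratio at most*
$$1+\ln\sigma+\epsilon\,\frac{\ln N}{\ln(1+\log_KN)}.$$

We derive it from a trade-off between time and ratio.

**Theorem 3.2.** *There is a deterministic algorithm that, given an instance of $\mathcal{DT}$ and integers $b\ge r\ge2$, returns a decision tree $\mathcal T$ with*
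$$\frac{\mathrm{cost}(\mathcal T)}{\mathrm{OPT}}\le\ln\sigma+\frac{208\ln N}{r\Lambda}+2^{r+8},$$
*where $\Lambda=\ln(16\beta/r)$ and $\beta=\max\{b,\log_KN,\mathrm{OPT}\}$. Its running time is $(mN)^{O(b)}$ times a polynomial in the input size.*

*Proof of Theorem 3.1.* Choose a constant $r\ge2$ with $208(1+\ln r)/r\le\epsilon/2$, and let $b=r$. Since $\Lambda\ge\ln16>1$,
$$\ln(1+\log_KN)\le\ln(16\beta)=\ln r+\Lambda\le(1+\ln r)\Lambda .$$
So the middle term in Theorem 3.2 is at most $(\epsilon/2)\ln N/\ln(1+\log_KN)$. This quantity tends to infinity with $N$, uniformly in $K\ge2$. It therefore also bounds $2^{r+8}$ once $N$ exceeds a constant depending only on $\epsilon$. For smaller $N$, we compute an optimal tree by dynamic programming over the subsets of $\mathcal E$, as in [8]. □

### 3.1 The Lookahead Algorithm

Fix $b\ge r\ge2$ and put $\delta=2^{-r-2}$. The algorithm uses the two procedures in Figure 1. Ties are broken in a fixed order.

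Isolate separates one entity from all the others by greedy set cover. Probe grows a partial tree. In its third rule, it tries out an attribute and keeps it only if the recursive calls identify enough weight.

---

**Procedure Isolate$(L,x)$**, where $x\in L$

1. Give each $y\in L\setminus\{x\}$ the score $\omega(y)=p(y)+p(x)/|L|$. Start with the one-node tree on $R=L$.
2. While $R\neq\{x\}$: at the leaf $R$, test an attribute $a$ maximizing the total score of $\{y\in R:y.a\ne x.a\}$, and replace $R$ by the class containing $x$.
3. Return the resulting partial tree.

**Procedure Probe$_h(S,j)$**, where $0\le j\le r$

1. Let $T$ be the one-node tree on $S$. If $j=0$, return $T$.
2. While one of the rules below applies to an open leaf $L$ of $T$, apply the first such rule to $L$.
   - **(A)** If some $x\in L$ has $p(x)\ge\delta\,p(L)$, replace $L$ by Isolate$(L,x)$.
   - **(B)** If all classes of some attribute on $L$ have weight at most $(1-h)p(L)$, test this attribute at $L$.
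   - **(C)** If some attribute $a$ splits $L$ and satisfies
   $$\sum_{C\text{ a class of }a\text{ on }L}\mathrm{id}\big(\mathrm{Probe}_h(C,j-1)\big)\ \ge\ 2^{-j}h\,p(L),$$
   test $a$ at $L$ and replace each child $C$ by $\mathrm{Probe}_h(C,j-1)$.
3. Return $T$.

**Figure 1: The two procedures**

---

Step 2 of Probe considers every open leaf of the current tree, including the open leaves of trees attached by earlier rules.

The algorithm works in phases.

- **Phase 0.** Among the partial trees $T$ for $\mathcal E$ of depth at most $b$, find one minimizing $\mathrm{cost}(T)+b\cdot\mathrm{open}(T)$.
- **Phase $i=1,2,\ldots$** Let $\tau_i=2^ib$ and $h_i=r/(16\tau_i)$. Replace each leaf $L$ that is open at the start of the phase by $\mathrm{Probe}_{h_i}(L,r)$.

It stops when no open leaf remains, and returns the resulting tree $\mathcal T$. Note that $h_i\le1/32$.

Each internal node of $\mathcal T$ not built in Phase 0 was created by one of the three rules, at some depth of the recursion. We call it an *isolating*, *balanced* or *trial* node, according as the rule was (A), (B) or (C). In rule (C), only the node testing $a$ is a new trial node; the nodes of the attached trees keep their types. The *level* of a trial node is the parameter $j$ of the call that created it. Trees that are computed but not attached affect only the running time.

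### 3.2 Overview of the Analysis

Let $\mu_i$ be the weight of the open leaves after Phase $i$, with $\mu_i=0$ once the algorithm has stopped. The first lemma says that the phases keep pace with the optimal tree.

**Lemma 3.3.** *For every $i\ge1$, $\mu_i\le2\,p(\{x:d(x)>\tau_i\})$. Moreover, Phase 0 costs at most $2\,\mathrm{OPT}$, and*
$$\sum_{i\ge1}\tau_i\mu_{i-1}\le12\,\mathrm{OPT}.\tag{1}$$

The other three lemmas bound the cost of each type of node.

**Lemma 3.4.** *The trial nodes of $\mathcal T$ cost at most $192\cdot2^r\,\mathrm{OPT}$ in total.*

**Lemma 3.5.** *The balanced nodes of $\mathcal T$ cost at most $\frac{208\ln N}{r\Lambda}\mathrm{OPT}$ in total.*

**Lemma 3.6.** *The isolating nodes of $\mathcal T$ cost at most $(\ln\sigma+8\cdot2^r)\,\mathrm{OPT}$ in total.*

We deduce the theorem now and prove the lemmas in Sections 3.3 to 3.5.

*Proof of Theorem 3.2.* By Lemma 3.3, $\mu_i=0$ once $\tau_i\ge N$. So the algorithm returns a decision tree after $O(\log N)$ phases. Adding the four cost bounds gives the claimed ratio, because $2+200\cdot2^r\le2^{r+8}$.

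For Phase 0, let $F(S,t)$ be the minimum of $\mathrm{cost}+b\cdot\mathrm{open}$ over partial trees for $S$ of depth at most $t$. It is $0$ if $|S|=1$. Otherwise $F(S,0)=b\,p(S)$, and for $t\ge1$,
$$F(S,t)=\min\Big\{b\,p(S),\ \min_{a\text{ splits }S}\Big(p(S)+\sum_CF(C,t-1)\Big)\Big\},$$
where $C$ ranges over the classes of $a$ on $S$. Evaluating $F(\mathcal E,b)$ takes $(mN)^{O(b)}$ calls.

A partial tree has fewer than $2N$ nodes. Within one call of Probe, whether a rule applies to a leaf depends only on its set, so each node needs to be examined only once. An examination makes at most $mN$ recursive calls. Hence a call with $j=r$ leads to $(mN)^{O(r)}$ calls in all, and the remaining work in each call is polynomial. Since $r\le b$, the time bound follows. □

### 3.3 Analysis Involving Discounted Values

Fix $h\in(0,1/32]$ and let $q=1/(1+4h)$, so that $\sum_{t\ge1}q^t=1/(4h)$. The following quantity is used only in the analysis.

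**Definition 3.7 (Discounted Value).** *For $S\subseteq\mathcal E$, let*
$$V(S)=\max_z\sum_{x\in S\cap E(z)}p(x)\,q^{\,d(x)-d(z)},$$
*where $z$ ranges over all nodes of $\mathcal T^*$, including its leaves.*

Taking $z$ to be the root gives the first inequality below, and $q\le1$ gives the second:
$$\sum_{x\in S}p(x)q^{d(x)}\le V(S)\le p(S).\tag{2}$$
As a maximum of additive functions, $V$ is subadditive: $V(S)\le\sum_iV(S_i)$ whenever the sets $S_i$ partition $S$.

For a nonempty set $L$ and an attribute $a$, fix a heaviest class of $a$ on $L$ and call it the *major* class. Let $\mathrm{Minor}(a,L)$ be the collection of the other classes.

**Lemma 3.8.** *For every nonempty $L\subseteq\mathcal E$,*
$$V(L)\le\max_{x\in L}p(x)+\frac1{4h}\max_a\sum_{C\in\mathrm{Minor}(a,L)}V(C).$$

*Proof.* Let $z_0$ attain the maximum in the definition of $V(L)$. We define a downward path $z_0,z_1,\ldots$ in $\mathcal T^*$. If $z_{t-1}$ is internal and tests $a_t$, let $z_t$ be its child for the value that $a_t$ takes on its major class on $L$. The path ends at a leaf, or at a node that has no such child.

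If the path ends at a leaf, the entity of that leaf contributes at most $\max_{x\in L}p(x)$ to $V(L)$. Every other entity of $L\cap E(z_0)$ leaves the path, passing from some $z_{t-1}$ to a child $z$ off the path.

Consider such a child $z$. All entities of $L\cap E(z)$ lie in one class $C\in\mathrm{Minor}(a_t,L)$, and different children of $z_{t-1}$ give different classes. Since $d(z)=d(z_0)+t$, these entities contribute
$$q^t\sum_{x\in C\cap E(z)}p(x)q^{\,d(x)-d(z)}\le q^t\,V(C).$$
So the entities that leave the path at $z_{t-1}$ contribute at most $q^t\sum_{C\in\mathrm{Minor}(a_t,L)}V(C)$. Summing over $t\ge1$ proves the lemma. □

The next lemma is the core of the analysis. Each level of recursion halves the bound on the value per unit weight of an open leaf.

**Lemma 3.9.** *For $0\le j\le r$ and every nonempty $S$, each open leaf $L$ of $\mathrm{Probe}_h(S,j)$ satisfies $V(L)\le2^{-j}p(L)$.*

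*Proof.* We use induction on $j$. The case $j=0$ follows from (2).

Let $j\ge1$. For any nonempty set $C$, apply subadditivity to the leaves of $\mathrm{Probe}_h(C,j-1)$. Using (2) for the singleton leaves and the induction hypothesis for the open leaves, we get
$$V(C)\le\mathrm{id}\big(\mathrm{Probe}_h(C,j-1)\big)+2^{-(j-1)}p(C).\tag{3}$$

Now let $L$ be an open leaf of $\mathrm{Probe}_h(S,j)$, so that no rule applies to $L$. Consider an attribute $a$ that splits $L$. Since (B) does not apply, the classes in $\mathrm{Minor}(a,L)$ have total weight less than $h\,p(L)$. Since (C) does not apply, the recursive calls on these classes identify total weight less than $2^{-j}h\,p(L)$. Summing (3) over them gives
$$\sum_{C\in\mathrm{Minor}(a,L)}V(C)\le2^{-j}h\,p(L)+2^{-(j-1)}h\,p(L)=3h\,2^{-j}p(L).$$
If $a$ does not split $L$, the sum on the left is empty and the same bound holds.

Since (A) does not apply, every entity of $L$ has weight less than $\delta\,p(L)\le\frac14\,2^{-j}p(L)$. Lemma 3.8 now yields
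$$V(L)\le\tfrac14\,2^{-j}p(L)+\tfrac34\,2^{-j}p(L)=2^{-j}p(L).\qquad\square$$

*Proof of Lemma 3.3.* Fix $i\ge1$, and define $q$ and $V$ using $h=h_i$. Since $r\ge2$,
$$q^{\tau_i}\ge e^{-4h_i\tau_i}=e^{-r/4}\ge2^{1-r}.$$
Let $L$ be an open leaf after Phase $i$, and let $L'=\{x\in L:d(x)\le\tau_i\}$. By (2) and Lemma 3.9,
$$2^{1-r}p(L')\le V(L)\le2^{-r}p(L).$$
So at least half the weight of $L$ belongs to entities with $d(x)>\tau_i$. Summing over the open leaves proves the first claim.

Cutting $\mathcal T^*$ at depth $b$ gives a candidate for Phase 0. Its cost is at most $\mathrm{OPT}$, and its open weight is $p(\{x:d(x)>b\})\le\mathrm{OPT}/b$. Hence the tree $T_0$ chosen in Phase 0 satisfies
$$\mathrm{cost}(T_0)+b\mu_0\le2\,\mathrm{OPT}.$$

For each $x$, the numbers $\tau_i$ smaller than $d(x)$ sum to at most $2d(x)$. Therefore
$$\sum_{i\ge1}\tau_i\mu_{i-1}=2b\mu_0+2\sum_{i\ge1}\tau_i\mu_i\le4\,\mathrm{OPT}+4\sum_xp(x)\sum_{i:\,\tau_i<d(x)}\tau_i\le12\,\mathrm{OPT}.\qquad\square$$

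### 3.4 Trial Nodes and Balanced Nodes

Trial nodes are charged to the entities they help to identify. Balanced nodes are charged to their gain.

*Proof of Lemma 3.4.* Fix a phase $i$ and a level $j$. For a trial node $v$ of $\mathcal T$ with this phase and level, let $X_v$ be the set of entities identified by the trees attached when $v$ was created. By rule (C),
$$p(E(v))\le2^jp(X_v)/h_i.$$

We claim that these sets $X_v$ are pairwise disjoint. Suppose $x\in X_v\cap X_{v'}$ with $v\ne v'$. Both nodes lie on the path to $x$, say with $v$ above $v'$. Since $x\in X_v$, the entire part of this path below $v$ belongs to a tree returned by a call with parameter $j-1$. That tree has no trial node of level $j$, a contradiction.

All entities of the sets $X_v$ were in open leaves at the start of Phase $i$. So the trial nodes of phase $i$ and level $j$ cost at most $2^j\mu_{i-1}/h_i$. Summing over $1\le j\le r$ and over $i$, and using (1), the total is at most
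$$2^{r+1}\cdot\frac{16}r\sum_{i\ge1}\tau_i\mu_{i-1}\le\frac{384\cdot2^r}{r}\,\mathrm{OPT}\le192\cdot2^r\,\mathrm{OPT}.\qquad\square$$

*Proof of Lemma 3.5.* Let $B_i$ and $G_i$ be the total cost and the total gain of the balanced nodes of $\mathcal T$ created in Phase $i$. Proposition 2.1 gives
$$B_i\le\frac{G_i}{h_i\ln(1/h_i)},\qquad G_i\le\mu_{i-1}\ln N,\qquad\sum_iG_i\le H.$$

First consider the phases with $\tau_i>\beta$. For these, $\ln(1/h_i)\ge\Lambda$. By (1), their balanced nodes cost at most
$$\frac{16\ln N}{r\Lambda}\sum_{i\ge1}\tau_i\mu_{i-1}\le\frac{192\ln N}{r\Lambda}\,\mathrm{OPT}.$$

Next consider the phases with $\tau_i\le\beta$. If there is any such phase, then $\beta>b$, so $\beta$ equals $\log_KN$ or $\mathrm{OPT}$. In both cases, Proposition 2.1(2) gives $\beta H\le\mathrm{OPT}\cdot\ln N$.

In these phases $r/(16\beta)\le h_i\le1/32$. The function $h\ln(1/h)$ increases on $(0,1/e]$, so $h_i\ln(1/h_i)\ge r\Lambda/(16\beta)$. Their balanced nodes therefore cost at most
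$$\frac{16\beta H}{r\Lambda}\le\frac{16\ln N}{r\Lambda}\,\mathrm{OPT}.$$
Adding the two bounds proves the lemma. □

### 3.5 Isolating Nodes

We first bound the cost of one call. In the score $\omega(y)$, the term $p(y)$ limits what the other entities pay while $x$ is isolated. The term $p(x)/|L|$ limits the number of tests.

**Lemma 3.10.** *If $x\in L$ and $p(x)\ge\delta\,p(L)$, then the tree Isolate$(L,x)$ has cost at most*
$$p(x)d(x)\left[\ln\Big(1+\frac{|L|}{\delta\,d(x)}\Big)+2+\frac1\delta\right].$$

*Proof.* Write $n=|L|$ and $d=d(x)$. Let $R_0=L,R_1,\ldots,R_s=\{x\}$ be the successive values of $R$, and let $\phi_t$ be the total score of $R_t\setminus\{x\}$. Then $\phi_0\le p(L)\le p(x)/\delta$.

The $d$ attributes on the path to $x$ in $\mathcal T^*$ distinguish $x$ from every other entity. At each step, one of them would remove at least a $1/d$ fraction of the remaining score. Hence $\phi_{t+1}\le(1-1/d)\phi_t$.

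Every score is at least $p(x)/n$, so
$$|R_t|-1\le n\phi_t/p(x)\le(n/\delta)e^{-t/d}.$$
After $\lceil d\ln(1+n/(\delta d))\rceil$ steps, if the procedure is still running, at most $d$ entities other than $x$ remain. Each further step removes at least one of them. Thus
$$s\le d\ln\big(1+n/(\delta d)\big)+2d.$$
Finally, the cost of the tree is
$$\sum_{t<s}p(R_t)\le s\,p(x)+\sum_{t<s}\phi_t\le s\,p(x)+d\,p(x)/\delta.\qquad\square$$

*Proof of Lemma 3.6.* Consider the calls Isolate$(L,x)$ whose trees appear in $\mathcal T$. Such a call identifies its target $x$, so each entity is the target of at most one of them. Let $L_x$ be the set passed to that call, with $L_x=\emptyset$ if there is none.

*Claim: $\sum_xp(x)|L_x|\le\sigma/\delta$.*

Fix an entity $y$. The sets $L_x$ containing $y$ are held by nodes on the path to $y$ in $\mathcal T$, so they are nested. If there are any, let $L_{x_0}$ be the largest. It contains every $x$ with $y\in L_x$. By rule (A),
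$$\sum_{x:\,y\in L_x}p(x)\le p(L_{x_0})\le p(x_0)/\delta\le p_{\max}/\delta.$$
Summing over the $N$ choices of $y$ proves the claim.

Now sum the bounds of Lemma 3.10, and apply Jensen's inequality with the probabilities $p(x)d(x)/\mathrm{OPT}$. The cost of the isolating nodes, divided by $\mathrm{OPT}$, is at most
$$\ln\Big(1+\frac{\sum_xp(x)|L_x|}{\delta\,\mathrm{OPT}}\Big)+2+\frac1\delta\ \le\ \ln\frac{2\sigma}{\delta^2}+2+\frac1\delta\ \le\ \ln\sigma+\frac2\delta.$$
The first inequality uses the claim, $\mathrm{OPT}\ge1$ and $\sigma\ge1$. The second uses $1/\delta\ge16$. Since $2/\delta=8\cdot2^r$, the lemma follows. □

## 4. HARDNESS OF APPROXIMATION

We have $\ln(1+\log_KN)\ge\ln2$. So for every $\epsilon>0$, Theorem 3.1 gives a ratio of $1+(\gamma+\epsilon)\ln N$ on instances of skew at most $N^\gamma$. We show that the coefficient $\gamma$ is optimal, even for binary tables.

The proof pads the set cover reduction of [3]. Li et al. [14, Proposition 3.4] proved a similar statement for the parameter $p_{\max}/p_{\min}$, with a smaller constant.

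**Theorem 4.1.** *Fix $\gamma\in(0,1]$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates 2-$\mathcal{DT}$ within $(1-\epsilon)\gamma\ln N$ on all sufficiently large instances with $\sigma\le N^\gamma$.*

We use the following theorem of Dinur and Steurer. They state it with the size of the instance in place of the number of items, which implies the form given here.

**Theorem 4.2 ([6, Corollary 1.5]).** *For every $\eta>0$, it is NP-hard to approximate set cover on $n$ items within $(1-\eta)\ln n$.*

*Proof of Theorem 4.1.* Suppose such an algorithm exists. By decreasing $\gamma$ and $\epsilon$ slightly, we may assume that $\gamma$ is rational.

Take a set cover instance with $n_0$ items and optimum $c_0$. We may assume that every item lies in some set. After deleting duplicates, no two items lie in exactly the same sets. We may also assume that $n_0$ is large, since otherwise the instance can be solved exactly.

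Form the disjoint union of $t=\lceil\log_2n_0\rceil^2$ copies of the instance. It has a universe $U$ of $n=tn_0$ items and optimum $c=tc_0\ge t$. Let $s\ge0$ be the least integer for which $N=2^s(n+1)$ satisfies $N^\gamma\ge n+1$. Then $N^\gamma\le2(n+1)$. In particular, $N$ is polynomial in $n_0$, and
$$\gamma\ln N=(1+o(1))\ln n_0,\qquad s=O(\log n_0)=o(c).$$

The entities are the pairs $(i,y)$ with $i\in\{0,1\}^s$ and $y\in U\cup\{*\}$. There is one attribute for each bit of $i$. There is also one attribute for each set, equal to 1 if $y$ belongs to the set and 0 otherwise; the symbol $*$ belongs to no set. The rows are distinct. Let
$$p(i,*)=2^{-s}(1-1/n),\qquad p(i,y)=2^{-s}/n^2\quad(y\in U).$$
These probabilities sum to 1, and $\sigma\le n+1\le N^\gamma$.

Consider a tree that reads $i$, then tests the sets of an optimal cover along the path to $(i,*)$, and is completed arbitrarily elsewhere. The entities $(i,*)$ have depth at most $s+c$. The other entities have total weight $1/n$ and depth at most $s+n$. Hence
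$$\mathrm{OPT}\le s+c+1=(1+o(1))c.$$

The assumed algorithm therefore returns a tree of cost at most $(1-\epsilon+o(1))c\ln n_0$. The entities $(i,*)$ have total weight $1-1/n$, so one of them has depth at most $(1-\epsilon+o(1))c\ln n_0$ in this tree. Its path distinguishes it from $(i,y)$ for every $y\in U$. Thus the sets tested on this path cover $U$.

One of the $t$ copies uses at most a $1/t$ fraction of these sets. For large $n_0$, this gives a cover of the original instance of size at most $(1-\epsilon/2)c_0\ln n_0$. By Theorem 4.2, P = NP. □

## 5. BEYOND POLYNOMIAL TIME

Theorem 3.2 allows $r$ and $b$ to grow with $N$. We record two choices. In both results, the term $\ln\sigma$ vanishes for $\mathcal{UDT}$, and the running times omit a factor polynomial in the input size.

**Theorem 5.1.** *The $\mathcal{DT}$ problem can be approximated within*
$$\ln\sigma+O\!\left(\frac{\log N}{(\log\log N)^2}\right)$$
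*in time $(mN)^{O(\log N)}$. For fixed $K$, time $(mN)^{O(\log\log N)}$ suffices.*

*Proof.* We may assume that $N$ is large. Take $r=\lfloor\frac12\log_2\ln N\rfloor$, so that $2^{r+8}=O(\sqrt{\log N})$. Take $b=\lceil\ln N\rceil$ in general, and $b=r$ when $K$ is fixed. In both cases $\beta=\Omega(\log N)$, and so $r\Lambda=\Omega((\log\log N)^2)$. Apply Theorem 3.2. □

**Theorem 5.2.** *For every fixed $\alpha\in(0,1/2]$, the $\mathcal{DT}$ problem can be approximated within*
$$\ln\sigma+O\!\left(\frac1{\alpha\log(1/\alpha)}\right)$$
*in time $(mN)^{O(N^\alpha)}$. The constant in the ratio is independent of $\alpha$ and $K$.*

*Proof.* Take $r=\max\{2,\lfloor\frac12\log_2(1/\alpha)\rfloor\}$ and $b=\max\{r^2,\lceil N^\alpha\rceil\}$. Then $b/r\ge\sqrt b$, so $\Lambda\ge(\alpha/2)\ln N$. Theorem 3.2 gives the ratio $\ln\sigma+416/(\alpha r)+O(\alpha^{-1/2})$, which has the stated form. □

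## 6. CONCLUSION AND OPEN PROBLEMS

For uniform instances, recursive lookahead improves the greedy guarantee by any constant factor in polynomial time, and by an unbounded factor in quasi-polynomial time. Arbitrary distributions add the term $\ln(Np_{\max})$ to the ratio, and its coefficient is optimal. We have not proved a matching lower bound for the other term.

The term $2^{r+8}$ in Theorem 3.2 limits the useful depth of recursion to $O(\log\log N)$. Can it be replaced by a polynomial in $r$? That would give a ratio of $(\log N)^{1-c}$ for $\mathcal{UDT}$ in quasi-polynomial time, for some $c>0$. It would also be interesting to extend the results to attributes with different testing costs.

## APPENDIX

### A. PROOF OF PROPOSITION 2.1

*Part 1.* Write each gain as a sum over entities. The logarithms telescope along the path of each entity, so the total gain is $\sum_Lp(L)\ln(p(S)/p(L))$, summed over the leaves $L$. This is $p(S)$ times the entropy of a distribution on at most $N$ points, and hence at most $p(S)\ln N$. For a decision tree the sum equals $H$.

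*Part 2.* The first bound follows from Part 1. Each internal node $v$ of $\mathcal T^*$ has at most $K$ children, so $g(v)\le p(E(v))\ln K$. Summing over these nodes gives the second bound.

*Part 3.* The ratio $g(v)/p(E(v))$ is the entropy of a distribution whose largest probability $\pi$ is at most $1-h$.

If $\pi\le1/2$, this entropy is at least $\ln(1/\pi)\ge\ln2>1/e\ge h\ln(1/h)$.

If $\pi>1/2$, merge all the other outcomes, which does not increase the entropy. The result is the binary entropy at $1-\pi\in[h,1/2)$. This is at least the binary entropy at $h$, and hence at least $h\ln(1/h)$. □
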